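\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\simplex}{\Delta_{p-1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\An}{\hat A_n}
\newcommand{\Apr}{\hat A^{\mathrm{pr}}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Kiefer--Wolfowitz theorem for regular multivariate extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pickands dependence function of an extreme-value copula obeys shape constraints that its rank-based Pickands and CFG estimators violate. We determine the size of the violation and the gain from removing it by projection. The dimension $p\ge2$ is fixed, and the mixed derivatives of the tail dependence function are assumed to be nonzero and Lipschitz on the log--log scale. On a compact subset of the open simplex with nonempty interior, the uniform distance from the CFG estimator to the valid dependence functions is of exact order $(\log n/n)^{p/(p-1)}$ in probability. The same holds for the Pickands estimator up to a logarithmic factor. Least-squares projection over such a set lowers the mean integrated squared error by $n^{-2p/(p-1)}$, up to logarithmic factors. For endpoint-corrected estimators in the logistic model with parameter $0<\alpha<1$, we also treat the whole simplex. There the reduction is $n^{-2-\min\{\alpha,\,2/(p-1)\}}$, again up to logarithmic factors. The proofs combine sparse-grid approximation with a Bernstein inequality for multivariate ranks.
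\end{abstract}

\section{Introduction}

Extreme-value copulas describe the dependence between the components of a max-stable random vector. Their standard nonparametric estimators fall outside the model, and it is customary to repair them. In this paper we ask how large the repair has to be and how much accuracy it buys. Our starting point is the work of \citet{GS12} on rank-based estimation and projection in arbitrary dimension.

Let $X_1,\dots,X_n$ be independent copies of a $p$-variate random vector with continuous margins $F_1,\dots,F_p$. Put $Y_{ij}=-\log F_j(X_{ij})$, and let $Y$ be distributed as $(Y_{i1},\dots,Y_{ip})$. The copula is an \emph{extreme-value copula} if
\[
 \Pr(Y>x)=e^{-\ell(x)},\qquad \ell(x)=\int_{\simplex}\max_j (v_jx_j)\,H(dv),\qquad x\in[0,\infty)^p,
\]
where the \emph{spectral measure} $H$ on the unit simplex $\simplex$ satisfies $\int v_j\,H(dv)=1$ for all $j$. The restriction of the \emph{tail dependence function} $\ell$ to $\simplex$ is the \emph{Pickands dependence function} $A$. We write $\Ac$ for the compact convex set of all Pickands dependence functions and call its elements \emph{valid}.

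The usual estimators $\An$ of $A$ are those of \citet{P81} and of \citet{CFG97}, the latter known as the CFG estimator. Their rank-based versions converge at rate $n^{-1/2}$, as shown by \citet{GS09} for $p=2$ and by \citet{GS12} in general. In dimension two, validity can be restored with convex minorants \citep{D91,HT00}. In higher dimensions convexity is not enough, and \citet{GS12}, following \citet{FGS08}, project $\An$ onto $\Ac$ in $L^2$. The projection never increases the $L^2$-error, and their simulations show a gain in efficiency.

The asymptotic theory in the last two papers is of first order: the limit process is projected onto the tangent cone of $\Ac$ at $A$. If that cone is the whole space, one learns only that the correction is $o_{\Pr}(n^{-1/2})$. We know of no sharper upper bound in this situation and of no lower bound, even for $p=2$. The analogous question for a concave distribution function goes back to \citet{KW76}. The distance there is $n^{-2/3}$ up to a logarithmic factor, and \citet{DT03} found the exact order in monotone regression. See \citet{BW07} and \citet{DL14} for other univariate results of this type.

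We answer the question for copulas that satisfy a positivity and smoothness condition, Assumption~\ref{ass}. Section~\ref{s:ranks} introduces this condition and a concentration inequality for ranks. In Section~\ref{s:dist} we show that, away from the boundary of the simplex, the uniform distance from the CFG estimator to $\Ac$ is of exact order $(\log n/n)^{p/(p-1)}$. This is $o(1/n)$ in every dimension. For the Pickands estimator our bounds differ by a logarithmic factor. Section~\ref{s:proj} deduces the gain from projection over an interior set, up to logarithmic factors. Section~\ref{s:logistic} does so over the whole simplex for the logistic model, where the boundary can change the exponent. The proofs are collected in the Appendix.

We write $[p]=\{1,\dots,p\}$, $\|x\|=\sum_j|x_j|$ and $\lambda=(\log n)/n$. The unit vectors are $e_1,\dots,e_p$, and $\partial_J=\prod_{j\in J}\partial/\partial x_j$. The norm of $L^q(K)$ is $\|\cdot\|_{q,K}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, which is taken to be large. These constants may depend on $p$, $\ell$ and $K$. A bound holds \emph{with overwhelming probability} (w.o.p.) if, for each $\nu>0$, its constants can be chosen so that it fails with probability $O(n^{-\nu})$.

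\section{Concentration for pseudo-observations}
\label{s:ranks}

Let $N_{ij}$ be the rank of $Y_{ij}$ among $Y_{1j},\dots,Y_{nj}$, in increasing order. The pseudo-observations $\hat Y_i$ on the exponential scale have components
\[
 \hat Y_{ij}=z_{N_{ij}},\qquad z_r=-\log\Bigl(1-\frac r{n+1}\Bigr)\in\Bigl[\frac1{n+1},\log(n+1)\Bigr].
\]
They can be computed without knowledge of the margins.

\begin{assump}
\label{ass}
For every nonempty $J\subset[p]$, the function $\ell_J=(-1)^{|J|-1}\partial_J\ell$ exists and is positive on $(0,\infty)^p$. Moreover, for some $\kappa<\infty$,
\[
 |\log\ell_J(x)-\log\ell_J(x')|\le\kappa\max_j|\log x_j-\log x_j'|,\qquad x,x'\in(0,\infty)^p.
\]
\end{assump}

The basic example is the logistic model
\begin{equation}
\label{e:logistic}
 \ell(x)=\bigl(x_1^{1/\alpha}+\dots+x_p^{1/\alpha}\bigr)^\alpha,\qquad 0<\alpha<1,
\end{equation}
for which $\ell_J$ is a positive multiple of $\ell^{1-|J|/\alpha}\prod_{j\in J}x_j^{1/\alpha-1}$. The Lipschitz property is preserved by sums, so asymmetric logistic models with such a component in all $p$ variables qualify as well. If $H$ lives on the open simplex, it suffices to check $J=[p]$, because then
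\[
 \ell_J(x)=\prod_{j\notin J}x_j\int_{(1,\infty)^{[p]\setminus J}}\ell_{[p]}\bigl(x_J,(s_jx_j)_{j\notin J}\bigr)\,ds .
\]
This covers the Dirichlet model of \citet{CT91}. The independence and H\"usler--Reiss copulas are not covered.

We will have to count pseudo-observations in cones whose width can be as small as $\lambda$. Stute's expansion of the empirical copula \citep[see][]{S12} has a remainder of order about $n^{-3/4}$, which is too large. One may also enclose the randomly perturbed cone between two fixed ones, as \citet{CJLSS23} do for the empirical angular measure, but this costs at least $n^{-1/2}$. The next inequality avoids both losses. Put
\[
 \eta(y)=1\wedge\max_j\Bigl\{\frac{\lambda}{\min(e^{-y_j},1-e^{-y_j})}\Bigr\}^{1/2}.
\]
Monotone functions count as unimodal.

\begin{proposition}
\label{p:bern}
Let Assumption~\ref{ass} hold, and let $k:(0,\infty)^p\to[0,1]$ be measurable and unimodal in each variable. Then, w.o.p.\ and with constants not depending on $k$,
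\begin{equation}
\label{e:bern}
 \Bigl|\frac1n\sum_{i=1}^nk(\hat Y_i)-\E k(Y)\Bigr|\lesssim\{\lambda\E k(Y)\}^{1/2}+\lambda+\E[\eta(Y)k(Y)].
\end{equation}
\end{proposition}

The first two terms are those of Bernstein's inequality for independent observations. Since $\E\eta(Y)^2\lesssim\lambda\log n$, the third one always satisfies
\begin{equation}
\label{e:cs}
 \E[\eta(Y)k(Y)]\lesssim\{\lambda\log n\,\E k(Y)\}^{1/2}.
\end{equation}
For a uniform random permutation, which corresponds to bivariate independence, an inequality of Bernstein type is due to \citet{C07}. To allow for dependence, we reveal the ranks in the order used for the partial likelihood of \citet{Cox75}.

\section{Distance to the set of dependence functions}
\label{s:dist}

The two estimators can be treated together. With $\gamma$ denoting Euler's constant, put
\[
 \phi(s)=s,\quad\Phi(g)=1/g\quad\text{(Pickands)},\qquad
 \phi(s)=\log s,\quad\Phi(g)=e^{-g-\gamma}\quad\text{(CFG)}.
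\]
For $x\in[0,\infty)^p\setminus\{0\}$ define
\[
 G(x)=\E\phi\bigl(\min_jY_j/x_j\bigr),\qquad
 \hat G^\circ(x)=\frac1n\sum_{i=1}^n\phi\bigl(\min_j\hat Y_{ij}/x_j\bigr).
\]
Then $\ell=\Phi(G)$. The number $a_n=\hat G^\circ(e_j)-G(e_j)$ is deterministic and does not depend on $j$. It is negative and $O(\lambda)$ in the Pickands case, and $O(\lambda\log n)$ in the CFG case; see \citet[Section~3]{GS12} for these orders. Set
\[
 \hat G(x)=\hat G^\circ(x)-a_n/\|x\|\quad\text{(Pickands)},\qquad
 \hat G(x)=\hat G^\circ(x)-a_n\quad\text{(CFG)}.
\]
The function $\hat\ell=\Phi(\hat G)$ is homogeneous of order one, and $\hat\ell(e_j)=1$. From now on, $\An$ is its restriction to $\simplex$. These are the endpoint-corrected estimators simulated by \citet{GS12}. We study
\[
 d_{n,q}(K)=\inf_{B\in\Ac}\|\An-B\|_{q,K},\qquad q\in\{2,\infty\},\quad K\subset\simplex .
\]

Validity is best expressed through increments. A \emph{$J$-box} is a product $R=\prod_j[x_j^-,x_j^+]$ in which $x_j^-<x_j^+$ exactly when $j\in J$. The increment $f[R]$ is obtained by taking the difference of $f$ between $x_j^+$ and $x_j^-$ in each coordinate $j\in J$. By a theorem of \citet{R13}, a function $f$ on $[0,\infty)^p$ is a tail dependence function if and only if it is homogeneous of order one, $f(e_j)=1$ for all $j$, and
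\begin{equation}
\label{e:ressel}
 (-1)^{|J|-1}f[R]\ge0\qquad\text{for every $J$-box $R$ with $J\ne\emptyset$.}
\end{equation}

\begin{lemma}
\label{l:inc}
Let $R$ be a $J$-box with $J\neq\emptyset$ and $x^-\ne0$. For $s>0$, let $R_s$ be the set of $y\ge sx^-$ such that $y_j<sx_j^+$ for all $j\in J$. Then
\[
 (-1)^{|J|}\hat G^\circ[R]=\frac1n\sum_{i=1}^nk_R(\hat Y_i),\qquad(-1)^{|J|}G[R]=\E k_R(Y),
\]
where the function
\[
 k_R(y)=\int_0^\infty\ind(y\in R_s)\,\phi'(s)\,ds
 =\Bigl\{\phi\bigl(\min_{j\in[p]}y_j/x_j^-\bigr)-\phi\bigl(\max_{j\in J}y_j/x_j^+\bigr)\Bigr\}_+
\]
is unimodal in each variable.
\end{lemma}

To see this, take increments in the identity
\[
 \phi(\min_jy_j/x_j)=\phi(1)+\int_0^\infty\{\ind(y\ge sx)-\ind(s\le1)\}\,\phi'(s)\,ds,
\]
and note that $k_R$ is the positive part of a concave function of $\phi(y_1),\dots,\phi(y_p)$.

The next lemma provides a valid function very close to $\An$. It also shows that one can move twice as far from $A$ without leaving $\Ac$, which will matter in Section~\ref{s:proj}. An \emph{interior set} is a compact subset of the open simplex with nonempty interior.

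\begin{lemma}
\label{l:constr}
In each of the following cases there is, w.o.p., a function $W_n$ such that $A+sW_n\in\Ac$ for all $s\in[0,2]$ and such that the stated bound holds.
\begin{itemize}
\item[(i)] If Assumption~\ref{ass} holds and $K$ is an interior set, then
\[
 \|\An-A-W_n\|_{\infty,K}\lesssim\bar\lambda^{p/(p-1)},
\]
where $\bar\lambda=\lambda$ for the CFG estimator and $\bar\lambda=\lambda\log n$ for the Pickands estimator.
\item[(ii)] In the logistic model \eqref{e:logistic}, there is a constant $c$ such that for both estimators
\[
 |\An-A-W_n|(w)\le\frac{(\log n)^c}{n}\min\Bigl\{1,\Bigl(n\prod_jw_j^{1/\alpha}\Bigr)^{-1/(p-1)}\Bigr\},\qquad w\in\simplex .
\]
\end{itemize}
\end{lemma}

\begin{theorem}
\label{t:kw}
Let Assumption~\ref{ass} hold, let $K$ be an interior set, and let $\bar\lambda$ be as in Lemma~\ref{l:constr}(i). With probability tending to one,
\[
 \Bigl(\frac{\log n}n\Bigr)^{p/(p-1)}\lesssim d_{n,\infty}(K)\lesssim\bar\lambda^{p/(p-1)}
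 \qquad\text{and}\qquad d_{n,2}(K)\gtrsim n^{-p/(p-1)} .
\]
In particular, $d_{n,\infty}(K)\asymp(\log n/n)^{p/(p-1)}$ for the CFG estimator.
\end{theorem}

The lower bounds apply to every method of enforcing validity. They come from cubes that no ray through a pseudo-observation meets. The increment of $\hat G^\circ$ over such a cube is zero, whereas a valid function near $A$ requires an increment proportional to the volume. For the upper bound, we expand $\hat\ell-\ell$ in tensor products of hat functions and keep those whose support has large enough volume. This is the sparse-grid truncation of \citet{S63}.

Positivity cannot simply be dropped from Assumption~\ref{ass}. Under independence, $n^{1/2}(\An(w)-1)$ has a nondegenerate centred normal limit at interior points $w$ \citep[Theorem~1]{GS12}. Valid functions do not exceed one, so $d_{n,\infty}(K)$ is not even $o_{\Pr}(n^{-1/2})$.

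\section{Gain from projection}
\label{s:proj}

Let $\Apr$ minimise $\|\An-B\|_{2,K}$ over $B\in\Ac$. For $K=\simplex$, this is the projection estimator of \citet{GS12} before discretisation of the spectral measure. The reduction in integrated squared error is
\[
 \Gamma_n(K)=\|\An-A\|_{2,K}^2-\|\Apr-A\|_{2,K}^2 .
\]
The triangle inequality bounds it by a quantity of order $n^{-1/2}d_{n,2}(K)$. The room left in Lemma~\ref{l:constr} gives a much smaller bound.

\begin{lemma}
\label{l:gain}
We always have $\Gamma_n(K)\ge d_{n,2}(K)^2$. If $A+2W\in\Ac$, then
\[
 \Gamma_n(K)\le\tfrac43\,\|\An-A-W\|_{2,K}^2 .
\]
\end{lemma}

\begin{theorem}
\label{t:gain}
Under the conditions of Theorem~\ref{t:kw},
\[
 n^{-2p/(p-1)}\lesssim\E\Gamma_n(K)\lesssim\bar\lambda^{2p/(p-1)} .
\]
\end{theorem}

The squared error itself is of order $1/n$. Under Assumption~\ref{ass} and on interior sets, the projection therefore improves the estimator strictly, but the relative gain is $o(1/n)$.

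\section{The logistic model}
\label{s:logistic}

Near the boundary of the simplex, few observations inform the estimator about the small coordinates, and the violation is larger. We quantify this effect for the symmetric model in the simulation study of \citet{GS12}. Write $u_n\approx v_n$ if $(\log n)^{-c}\le u_n/v_n\le(\log n)^c$ for some constant $c$.

\begin{theorem}
\label{t:logistic}
Consider the logistic model \eqref{e:logistic} with $0<\alpha<1$, and put $\sigma=\min\{\alpha,2/(p-1)\}$. For both endpoint-corrected estimators, with probability tending to one,
\[
 d_{n,\infty}(\simplex)\approx n^{-1}\qquad\text{and}\qquad d_{n,2}(\simplex)\approx n^{-1-\sigma/2}.
\]
Moreover, $\E\Gamma_n(\simplex)\approx n^{-2-\sigma}$.
\end{theorem}

We draw three conclusions.
\begin{enumerate}
\item The restriction to interior sets in Theorem~\ref{t:kw} is necessary.
\item For $p\le3$, the boundary determines the exponent of the gain. For $p\ge4$, the interior takes over when $\alpha$ exceeds $2/(p-1)$.
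\item In the trivariate model, exact projection lowers the mean integrated squared error by only $n^{-2-\alpha}$, up to logarithmic factors.
\end{enumerate}
The constants are not uniform as $\alpha\to1$, since $\ell_J$ contains the factor $1-\alpha$ when $|J|\ge2$. The theorem thus does not contradict the sizeable gains that \citet{GS12} report for $\alpha\ge0.9$, $n\le200$ and a fixed grid of atoms.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:bern}}
\label{a:bern}

\emph{1. Conditional hazard rates.} For $I\subset[p]$, let $Q_I=\sum_\pi\prod_{J\in\pi}\ell_J$, the sum running over the partitions $\pi$ of $I$. Then $(-1)^{|I|}\partial_Ie^{-\ell}=e^{-\ell}Q_I$, and $\log Q_I$ is Lipschitz in the logarithms of its arguments. The density of $Y$ is $e^{-\ell}Q_{[p]}$. Given the other components, the $j$th component has hazard rate
\[
 Q_{[p]}/Q_{[p]\setminus\{j\}}=\partial_j\ell-\partial_j\log Q_{[p]\setminus\{j\}} .
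\]

Fix $j$, and let $\mathcal G$ be generated by all $Y_{ij'}$ with $j'\ne j$. Given $\mathcal G$, the variables $Y_{1j},\dots,Y_{nj}$ are independent, with hazard rates $h_1,\dots,h_n$, say. By the last display, $\log h_i(y)$ is Lipschitz in $\log y$ with a deterministic constant, and
\begin{equation}
\label{e:haz}
 0<h_i(y)\lesssim1+1/y,\qquad\E[\ind(Y_{ij}\ge y)\,h_i(y)]=e^{-y}.
\end{equation}
Define
\begin{gather*}
 \tau(y)=n(1-e^{-y}),\qquad M_{ij}=\lceil\tau(Y_{ij})\rceil,\qquad\rho_r=\min(r,n+1-r),\\
 \eta_r=(\log n/\rho_r)^{1/2},\qquad\theta_{ir}=h_i(z_r)e^{z_r}/n .
\end{gather*}
The variable $M_{ij}$ is uniform on $\{1,\dots,n\}$, and $\theta_{ir}\lesssim1/\rho_r$ by \eqref{e:haz}.

We record two elementary facts. First, let $1/\rho_r\le\eps\le\eps_0$, where $\eps_0\le1/4$ is a small absolute constant. If $|\tau(y)-r|\le\eps\rho_r$, then $|y-z_r|+|\log(y/z_r)|\lesssim\eps$, and hence
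\begin{equation}
\label{e:local}
 e^y=e^{z_r}\{1+O(\eps)\},\qquad h_i(y)=h_i(z_r)\{1+O(\eps)\}.
\end{equation}
Second, if $2\le m,r\le n-1$ and both $m/r$ and $(n+1-m)/(n+1-r)$ lie in $[1/2,2]$, then
\begin{equation}
\label{e:harnack}
 \Pr(M_{ij}=m\mid\mathcal G)\lesssim\Pr(M_{ij}=r\mid\mathcal G).
\end{equation}
Indeed, the conditional density of $\tau(Y_{ij})$ at $\tau(y)$ is proportional to $e^{y-\ell}Q_{[p]}$, and both $y$ and $\log y$ vary by a bounded amount over the two intervals concerned.

\medskip\noindent
\emph{2. Revealing the ranks.} Call $r$ \emph{central} if $\rho_r\ge b\log n$, where $b$ is a large constant. Let $Y_{(1)}<\dots<Y_{(n)}$ be the order statistics of the $j$th components. Let $\mathcal F_r$ be generated by $\mathcal G$, by $Y_{(1)},\dots,Y_{(r)}$, and by the labels of the observations with ranks $1,\dots,r-1$. For independent lifetimes,
\[
 P_{ir}:=\Pr(N_{ij}=r\mid\mathcal F_r)=\frac{\ind(Y_{ij}\ge Y_{(r)})\,h_i(Y_{(r)})}{\sum_{i'}\ind(Y_{i'j}\ge Y_{(r)})\,h_{i'}(Y_{(r)})}.
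\]
We claim that w.o.p., for all central $r$ and all $i$,
\begin{equation}
\label{e:good}
 |\tau(Y_{(r)})-r|\le c_1\eta_r\rho_r,\qquad P_{ir}=\ind(N_{ij}\ge r)\,\theta_{ir}\{1+O(\eta_r)\}.
\end{equation}
Here $c_1\ge1$ is chosen according to the required exponent $\nu$, and then $b$ is chosen so that $2c_1b^{-1/2}\le\eps_0$.

The first statement is Bernstein's inequality for binomial variables. For the second, define $y^\pm$ by $\tau(y^\pm)=r\pm c_1\eta_r\rho_r$. The sums $\sum_i\ind(Y_{ij}\ge y^\pm)h_i(y^\pm)$ have independent terms and means $ne^{-y^\pm}$. By \eqref{e:haz}, each term is at most a constant times $ne^{-y^\pm}/\rho_r$. Bernstein's inequality shows that the sums equal $ne^{-y^\pm}\{1+O(\eta_r)\}$ w.o.p. Since $y^-\le Y_{(r)}\le y^+$, it follows from \eqref{e:local} that the denominator of $P_{ir}$ is $ne^{-z_r}\{1+O(\eta_r)\}$. We enlarge $b$ so that this relative error is at most $1/2$. Applying \eqref{e:local} to the numerator proves \eqref{e:good}.

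\medskip\noindent
\emph{3. Replacing one coordinate at a time.} We use the inequality of \citet{F75}: if a martingale $Z$ starts at zero, has increments bounded by one and has predictable quadratic variation $V$, then
\[
 \Pr(|Z|\ge s,\ V\le v)\le2\exp\{-s^2/(2v+2s)\}.
\]
Let $S$ be a sum of at most $n^2$ adapted variables with values in $[0,1]$. Let $T$ be its compensator, that is, the sum of their conditional means. Then $V\le T$ for $Z=S-T$, and a union bound over dyadic values of $v$ gives, w.o.p.,
\begin{equation}
\label{e:freed}
 |S-T|\lesssim(T\log n)^{1/2}+\log n,\qquad\text{whence}\qquad T\lesssim S+\log n .
\end{equation}

For an arbitrary function $k:\{1,\dots,n\}^p\to[0,1]$, put
\[
 S_j(k)=\sum_{i=1}^nk(N_{i1},\dots,N_{ij},M_{i,j+1},\dots,M_{ip}),\qquad\mu(k)=\E S_0(k).
\]
Let $\bar\eta(r_1,\dots,r_p)=1\wedge\max_j\eta_{r_j}$. We prove by induction on $j$ that, w.o.p.\ and with constants not depending on $k$,
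\begin{equation}
\label{e:ind}
 |S_j(k)-\mu(k)|\lesssim\{\mu(k)\log n\}^{1/2}+\log n+\mu(\bar\eta k).
\end{equation}
This implies in particular that $S_j(k)\lesssim\mu(k)+\log n$. For $j=0$, it is Bernstein's inequality.

Suppose that \eqref{e:ind} holds for $j-1$. Noncentral values of the $j$th argument contribute at most $2b\log n$ to $S_j(k)$ and to $\mu(k)$. We may thus assume that $k$ vanishes at such values. Let $k_i(r)$ be the $i$th summand of $S_j(k)$ with $N_{ij}$ replaced by $r$. It is $\mathcal G$-measurable.

The sum $S_j(k)=\sum_r\sum_ik_i(r)\ind(N_{ij}=r)$, indexed by $r$, has compensator $T=\sum_{r,i}k_i(r)P_{ir}$. In $S_{j-1}(k)$, we reveal the indicators $\ind(M_{ij}=r)$ in lexicographic order of $(r,i)$, starting from $\mathcal G$. The compensator is $T'=\sum_{r,i}k_i(r)P'_{ir}$, where by \eqref{e:local}
\[
 P'_{ir}=\ind(M_{ij}\ge r)\Bigl\{1-\exp\Bigl(-\int_{r-1<\tau(y)\le r}h_i(y)\,dy\Bigr)\Bigr\}
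 =\ind(M_{ij}\ge r)\,\theta_{ir}\{1+O(1/\rho_r)\}.
\]
On the event \eqref{e:good}, the indicators $\ind(N_{ij}\ge r)$ and $\ind(M_{ij}\ge r)$ can differ only if $|M_{ij}-r|\le2c_1\eta_r\rho_r$. Therefore
\begin{equation}
\label{e:TT}
 |T-T'|\lesssim\sum_{r,i}\eta_rk_i(r)P'_{ir}+S_{j-1}(k'),
\end{equation}
where, displaying only the $j$th argument,
\[
 k'(m)=\sum_r\rho_r^{-1}\,k(r)\,\ind(|m-r|\le2c_1\eta_r\rho_r).
\]
Since $2c_1\eta_r\le1/4$, this sum has at most $1+2\rho_m/3$ nonzero terms, each at most $5/(4\rho_m)$. It vanishes unless $\rho_m\gtrsim\log n$. Thus $k'\le1$, and \eqref{e:harnack} gives $\mu(k')\lesssim\mu(\bar\eta k)$.

The first sum in \eqref{e:TT} is the compensator of $S_{j-1}$ applied to $\eta_{r_j}k\le\bar\eta k$. By \eqref{e:freed} and the induction hypothesis,
\[
 |T-T'|\lesssim\mu(\bar\eta k)+\log n,\qquad T'\lesssim\mu(k)+\log n .
\]
Hence also $T\lesssim\mu(k)+\log n$. Applying \eqref{e:freed} to $S_j(k)-T$ and to $S_{j-1}(k)-T'$ completes the induction.

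\medskip\noindent
\emph{4. Discretisation.} Now let $k$ be as in the proposition, and let $Y^*$ have components $z_{\lceil\tau(Y_j)\rceil}$. We claim that
\begin{equation}
\label{e:disc}
 \E|k(Y^*)-k(Y)|\lesssim\lambda .
\end{equation}
Round the components one at a time. With the others held fixed, $k$ has total variation at most two in the $j$th variable. The point $z_r$ lies in the interval $\{y:r-1<\tau(y)\le r\}$. The intervals with $r=1$ and $r=n$ contribute at most $2/n$. Split the other indices into $O(\log n)$ runs on which both $r$ and $n+1-r$ vary by a factor of at most two. Conditionally on the other components, a run contributes at most twice the largest conditional probability of one of its intervals. By \eqref{e:harnack}, this maximum has expectation $O(1/n)$. This proves \eqref{e:disc}.

Finally, apply \eqref{e:ind} with $j=p$ to the function $(r_1,\dots,r_p)\mapsto k(z_{r_1},\dots,z_{r_p})$. Since $\bar\eta(\lceil\tau(Y_1)\rceil,\dots,\lceil\tau(Y_p)\rceil)\le\eta(Y)$, inequality \eqref{e:bern} follows from \eqref{e:disc}.\qed

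\subsection{Proof of Lemma~\ref{l:constr}}
\label{a:constr}

We need a chain rule for increments. Given a $J$-box $R$ and a function $f$, let $\tilde f$ be the multilinear function on $[0,1]^J$ that takes the values of $f$ at the corresponding vertices of $R$. For smooth $\Psi$, integrating $\partial_J\Psi(\tilde f)$ gives
\begin{equation}
\label{e:chain}
 (\Psi\circ f)[R]=\sum_\pi\int_{[0,1]^J}\Psi^{(|\pi|)}(\tilde f)\prod_{I\in\pi}\partial_I\tilde f,
\end{equation}
where $\pi$ runs over the partitions of $J$. Each value of $\partial_I\tilde f$ is a convex combination of the increments of $f$ over the faces of $R$ that are $I$-boxes.

We treat both cases together. In case (i), put $\alpha=1$. In case (ii), put $K=\simplex$ and $\bar\lambda=\lambda(\log n)^2$. Change variables by $x_j=t_j^\alpha$. This maps boxes to boxes and preserves increments. In this subsection, $\ell$, $\hat\ell$, $G$ and $\hat G$ are regarded as functions of $t$. Then $\ell$ and $\hat\ell$ are homogeneous of order $\alpha$, and in case (ii) we have $\ell=\|t\|^\alpha$.

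Choose a smooth function $\chi\ge0$ on $[0,\infty)^p$ such that $\int_0^\infty\chi(st)\,ds/s=1$ for all $t$ that correspond to points of $K$. Its support is to be a compact subset of $(0,1)^p$ in case (i), and of $\{1/4\le\|t\|\le3/4\}$ in case (ii). Let $D$ be the union of the closed dyadic cubes of side $2^{-l_0}$ in $[0,1]^p$ that meet this support. Fix $l_0$ so large that $D$ avoids the coordinate hyperplanes in case (i) and the origin in case (ii). In both cases,
\begin{equation}
\label{e:reg}
 (-1)^{|J|-1}\partial_J\ell\asymp1,\qquad|\partial_JG|\lesssim1\qquad\text{on $D$, for }J\ne\emptyset .
\end{equation}

Let $L=\lceil(5/\alpha)\log_2n\rceil$. A \emph{cell} of level $l\in\{0,\dots,L\}^p$ is a dyadic box $\prod_j[t_j^-,t_j^+]\subset D$ with sides $\delta_j=2^{-l_0-l_j}$. The number of cells is polynomial in $n$, so bounds that hold w.o.p.\ for each cell hold w.o.p.\ for all cells at once. For a given cell and $J\ne\emptyset$, put
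\[
 \delta_J=\prod_{j\in J}\delta_j,\qquad\beta_J=\min_{j\in J}\frac{\delta_j}{t_j^+},\qquad u_J=\bar\lambda\,\frac{\beta_J}{\delta_J},\qquad\psi(u)=u^{1/4}+u .
\]
Note that $\delta_J\le\beta_J\le1$.

\medskip\noindent
\emph{1. Increments of $\hat G-G$.} We show that w.o.p., for every cell and every face $R$ of it that is a $J$-box with $J\neq\emptyset$,
\begin{equation}
\label{e:incG}
 |(\hat G-G)[R]|\lesssim\delta_J\,\psi(u_J).
\end{equation}
The endpoint correction does not affect increments in the CFG case. In the Pickands case it contributes $O(\lambda\beta_J)$, because $x_j^+-x_j^-\le\delta_j/t_j^+$. It remains to estimate the average of $k_R$ in Lemma~\ref{l:inc}. By \eqref{e:reg}, $\E k_R(Y)\lesssim\delta_J$.

For some $j\in J$ we have $x_j^-/x_j^+\ge1-\beta_J$. Hence $k_R\le-\log(1-\beta_J)$ in the CFG case, and $k_R(y)\le\beta_J\min_jy_j/x_j^-$ in the Pickands case. Since $\max_jx_j^-\gtrsim1$, the formula for $k_R$ also gives $k_R\lesssim\Lambda$, where $\Lambda(y)=1+\sum_j(y_j+|\log y_j|)$. Together these bounds show that $k_R\lesssim\beta_J\Lambda$ in all cases. Now $\Lambda(\hat Y_i)\lesssim\log n$, and $\Lambda(Y)$ has an exponentially decaying tail. Truncating $k_R$ at a large multiple of $\beta_J\log n$ thus leaves every $k_R(\hat Y_i)$ unchanged, alters $\E k_R(Y)$ by at most $\beta_J/n$, and preserves unimodality.

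In case (ii), Proposition~\ref{p:bern} and \eqref{e:cs}, applied to the truncated and rescaled function, give the bound
\[
 (\bar\lambda\beta_J\delta_J)^{1/2}+\bar\lambda\beta_J=\delta_J(u_J^{1/2}+u_J),
\]
which implies \eqref{e:incG}.

In case (i), we have $\beta_J\le1/2$. Thus $k_R\le2\beta_J$ for the CFG estimator, and no truncation is needed there. For both estimators, the first two terms of \eqref{e:bern} give the last display again. We estimate the third term directly. For some $c_2>0$,
\begin{equation}
\label{e:tail}
 \Pr\bigl(Y\in R_s,\ \max_jY_j>v\bigr)\lesssim\delta_J\,(s+s^p)\,e^{-\max(v,c_2s)},\qquad s>0,\ v\ge0.
\end{equation}
Indeed, $\Pr(Y\in R_s)$ is the integral of $e^{-\ell}Q_J$ over the box $sR$. By homogeneity, $s^{|J|}Q_J(sx)\lesssim s+s^p$ for $x\in D$. The additional condition $Y_j>v$ restricts the range of integration if $j\in J$. If $j\notin J$, it raises the $j$th argument to $\max(v,sx_j^-)$, which does not increase $Q_J$. As $\ell(y)\ge\max_jy_j$, we obtain \eqref{e:tail}. On $R_s$ we have $\eta(y)\lesssim\lambda^{1/2}(s^{-1/2}+e^{\max_jy_j/2})$. Hence
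\[
 \E[\eta(Y)k_R(Y)]\lesssim\lambda^{1/2}\delta_J\int_0^\infty(1+s^{-1/2})(s+s^p)e^{-c_2s/2}\phi'(s)\,ds\lesssim\lambda^{1/2}\delta_J\le\delta_Ju_J^{1/2}.
\]
This proves \eqref{e:incG} in case (i).

The same truncation, applied on both sides to the monotone function $\phi(\min_jy_j/x_j)$, shows that $|\hat G-G|\lesssim n^{-1/2}(\log n)^2$ at all vertices of cells, w.o.p. On $D$, the functions $\max_jx_j/\hat Y_{ij}$ are $(n+1)$-Lipschitz in $x$ and at least of order $1/\log n$. Therefore $\hat G$ and $G$ oscillate by $O(n^{-3})$ on each cell of level $(L,\dots,L)$. In particular, w.o.p.,
\begin{equation}
\label{e:cons}
 \sup_D|\hat G-G|+\|\An-A\|_{\infty,K}\lesssim n^{-1/2}(\log n)^2 .
\end{equation}

\medskip\noindent
\emph{2. Increments of $f=\hat\ell-\ell$.} Fix a cell and write $u=u_{[p]}$. The numbers $v_I=\beta_I/\delta_I$ are at least one and satisfy $v_Iv_{I'}\le v_{I\cup I'}$ for disjoint $I$ and $I'$. Consequently $\bar\lambda\le u_I\le u$, and $\prod_{I\in\pi}\max(1,u_I)\le\max(1,u)$ for every family $\pi$ of disjoint sets. Considering $u\le1$ and $u>1$ separately, we find
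\[
 \prod_{I\in\pi}\{1+\psi(u_I)\}-1\lesssim\psi(u).
\]
Apply \eqref{e:chain} to $\Phi\circ\hat G$ and to $\Phi\circ G$, and subtract. By \eqref{e:cons}, the factors $\Phi^{(|\pi|)}$ are bounded and differ by $O(\bar\lambda^{1/4})$. With \eqref{e:reg} and \eqref{e:incG}, this yields
\begin{equation}
\label{e:incf}
 |f[R]|\lesssim\delta_J\,\psi(u)
\end{equation}
for every face $R$ of the cell that is a $J$-box. By \eqref{e:cons}, this also holds for vertices, with $\delta_\emptyset=1$.

\medskip\noindent
\emph{3. Truncated expansion.} The piecewise multilinear interpolant of $f$ at level $(L,\dots,L)$ is within $O(n^{-3})$ of $f$ on $D$. We expand it in the hierarchical basis \citep[see][]{BG04}. A basis function of level $l$ is a product of hat functions of height one and half-widths $\delta_j$. The $j$th coordinate of its centre is any multiple of $\delta_j$ if $l_j=0$, and an odd multiple otherwise. Its coefficient is obtained by applying $-1/2$ times the central second difference with step $\delta_j$ to $f$ in each direction $j\in J=\{j:l_j\ge1\}$.

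The coefficient is thus an average of signed increments over $J$-faces of cells adjacent to the centre. Since $\delta_J\asymp\delta_{[p]}$ for this $J$, \eqref{e:incf} gives
\begin{equation}
\label{e:coef}
 |\text{coefficient}|\lesssim\delta_{[p]}\,\psi(u)
\end{equation}
for one of these cells. At most $2^p$ basis functions of a given level are nonzero at a point, and their mixed derivatives are bounded by $1/\delta_{[p]}$.

Let $\eps>0$ be a small constant, to be fixed in Step~4. We select a partial sum $g$ of the expansion such that
\begin{equation}
\label{e:small}
 |\partial_Ig|\lesssim\eps\qquad\text{for all }I\subset[p],
\end{equation}
with a constant not depending on $\eps$. Derivatives are taken piecewise. As $g$ is continuous, its increments are the integrals of these derivatives.

\emph{Case (i).} Here $\delta_{[p]}\asymp2^{-m}$ and $u\asymp\bar\lambda2^{m-\max_jl_j}$, where $m=\sum_jl_j$. For given $m$, at most $(pd+1)^p$ levels satisfy $\max_jl_j=m/p+d$. Summing over $d\ge0$, we obtain
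\[
 \sum_{l:\,\sum_jl_j=m}\psi\bigl(\bar\lambda2^{m-\max_jl_j}\bigr)\lesssim\psi\bigl(\bar\lambda2^{m(p-1)/p}\bigr).
\]
Let $m_0$ be the largest integer with $\bar\lambda2^{m_0(p-1)/p}\le\eps^4$, and let $g$ consist of the levels with $m\le m_0$. Summing geometric series gives \eqref{e:small} as well as
\begin{equation}
\label{e:err1}
 \sup_D|f-g|\lesssim n^{-3}+\sum_{m>m_0}2^{-m}\psi\bigl(\bar\lambda2^{m(p-1)/p}\bigr)\lesssim n^{-3}+2^{-m_0}\lesssim\bar\lambda^{p/(p-1)}.
\end{equation}

\emph{Case (ii).} Let $g$ consist of the terms whose coefficient is at most $\eps\delta_{[p]}/(L+1)^p$ in absolute value. Then \eqref{e:small} holds. For an omitted term, \eqref{e:coef} forces $u\gtrsim L^{-4p}$, and so $\psi(u)\lesssim L^{3p}u$. Writing $\beta=\beta_{[p]}$, its coefficient is therefore $O(L^{3p}\bar\lambda\beta)$. On the support of the term we have $t_j\le2t_j^+$, whence
\[
 \beta^p\prod_jt_j\lesssim\delta_{[p]}=\bar\lambda\beta/u\lesssim L^{4p}\bar\lambda\beta .
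\]
This bounds $\beta^{p-1}$, and also $\beta\le1$. Summing over the $(L+1)^p$ levels gives, for some constant $c$,
\begin{equation}
\label{e:err2}
 |f-g|(t)\le\frac{(\log n)^c}n\min\Bigl\{1,\Bigl(n\prod_jt_j\Bigr)^{-1/(p-1)}\Bigr\},\qquad t\in D.
\end{equation}

\medskip\noindent
\emph{4. Homogeneity and validity.} Extend $\chi g$ by zero outside $D$, and define
\[
 g^*(t)=\int_0^\infty s^{-\alpha}\,(\chi g)(st)\,\frac{ds}s .
\]
This function is continuous and homogeneous of order $\alpha$. It vanishes outside the cone generated by the support of $\chi$. By \eqref{e:small}, $|\partial_Jg^*(t)|\lesssim\eps\|t\|^{\alpha-|J|}$. On the same cone, \eqref{e:reg} gives $(-1)^{|J|-1}\partial_J\ell(t)\gtrsim\|t\|^{\alpha-|J|}$. For $\eps$ small enough, $\ell+sg^*$ therefore satisfies \eqref{e:ressel} for all $s\in[0,2]$.

The function $g^*$ vanishes on the coordinate axes. In case (i), this is because $\chi$ does. In case (ii), a basis function that is not identically zero on an axis has its centre on that axis. Its coefficient then involves only values of $f$ on the axis, and these are zero by the endpoint correction.

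In the variables $x$, Ressel's theorem now shows that $\ell+sg^*$ is a tail dependence function. Let $W_n$ be the restriction of $g^*$ to $\simplex$. Since $f$ is homogeneous, at points corresponding to $K$ we have
\[
 (f-g^*)(t)=\int_0^\infty s^{-\alpha}\chi(st)\,(f-g)(st)\,\frac{ds}s,
\]
where only $s\asymp1$ contributes. The lemma follows from \eqref{e:err1} and \eqref{e:err2}.\qed

\subsection{Proof of Theorem~\ref{t:kw}}

The upper bound is Lemma~\ref{l:constr}(i). We prove the lower bounds in the original variables $x$.

\medskip\noindent
\emph{1. Empty cubes.} Choose a closed cube $K_0$ in the interior of the cone generated by $K$. After shrinking it and relabelling the coordinates, we may assume that $x_1>x_p$ on $K_0$.

Let $B\in\Ac$ have tail dependence function $\ell_B$. By \eqref{e:cons}, we only need to consider those $B$ for which $\|B-A\|_{2,K}$ is below a small fixed constant. Tail dependence functions are $1$-Lipschitz, so $\ell_B$ is then uniformly close to $\ell$ on a neighbourhood of $K_0$. By convexity, the one-sided derivatives of $\ell_B$ in direction $j$ at $x$ are at least $\{\ell_B(x)-\ell_B(x-he_j)\}/h$ for a fixed small $h>0$. As $\partial_j\ell>0$, they are bounded away from zero on $K_0$, uniformly in $B$.

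Let $R\subset K_0$ be a cube of side $\delta$, and put $\Psi=\Phi^{-1}$. For both estimators, $(-1)^m\Psi^{(m)}>0$ for all $m\ge1$. By \eqref{e:ressel}, all terms in the expansion \eqref{e:chain} of $(-1)^p(\Psi\circ\ell_B)[R]$ are nonnegative. The partition into singletons alone gives
\[
 (-1)^p(\Psi\circ\ell_B)[R]\gtrsim\delta^p .
\]
Call $R$ \emph{empty} if the cone that it generates contains no $\hat Y_i$. In that case $\hat G^\circ[R]=0$ by Lemma~\ref{l:inc}, so $(\Psi\circ\hat\ell)[R]=\hat G[R]=O(\lambda\delta^p)$. Since $\Psi$ is Lipschitz on the relevant range, every empty cube satisfies
\begin{equation}
\label{e:empty}
 \sum_{x\text{ vertex of }R}|\hat\ell(x)-\ell_B(x)|\gtrsim\delta^p .
\end{equation}

\medskip\noindent
\emph{2. The $L^2$-bound.} The points $x\in K_0$ for which $x+[0,\delta]^p$ meets a given ray form a set of volume $O(\delta^{p-1})$. Take $\delta$ to be a small multiple of $n^{-1/(p-1)}$. Then $x+[0,\delta]^p$ is an empty cube in $K_0$ for all $x$ in a set of at least half the volume of $K_0$. Integrating \eqref{e:empty} over this set gives $\int_{K_0}|\hat\ell-\ell_B|\gtrsim n^{-p/(p-1)}$. The bound on $d_{n,2}(K)$ follows by homogeneity and the Cauchy--Schwarz inequality.

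\medskip\noindent
\emph{3. The uniform bound.} By \eqref{e:empty}, it suffices to find an empty cube of side $\delta=(\eps\lambda)^{1/(p-1)}$, for a small constant $\eps>0$. Choose cubes of this side in $K_0$ that generate disjoint cones, the number of cones being $q\gtrsim n/(\eps\log n)$. We use the notation of Section~\ref{a:bern} with $j=p$. By \eqref{e:good}, there is a constant $c_3$ such that, w.o.p., all central $r$ satisfy
\begin{equation}
\label{e:step}
 \max_iP_{ir}\le c_3/\rho_r .
\end{equation}
For one of our cones $T$ and a central $r$, define
\[
 I_{rT}=\{i:(\hat Y_{i1},\dots,\hat Y_{i,p-1},z_r)\in T\},\qquad
 P_{rT}=\sum_{i\in I_{rT}}P_{ir},\qquad\bar P_{rT}=c_3|I_{rT}|/\rho_r .
\]
The numbers $\bar P_{rT}$ are $\mathcal G$-measurable, and \eqref{e:step} implies $P_{rT}\le\bar P_{rT}$. We need two deterministic bounds on them.

First, for $i\in I_{rT}$, the value $\hat Y_{i1}$ lies in an interval of length $O(\delta z_r)$ to the right of $z_r$. There the points $z_m$ are at least $1/(n+1-r)$ apart, and each occurs once. Since $z_r(n+1-r)\le\rho_r\log(n+1)$, we get $\bar P_{rT}\lesssim1/\rho_r+\delta\log n$. Hence $\bar P_{rT}\le1/2$ for large $n$.

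Second, a pair $(i,r)$ is counted for at most one cone, and only if $z_r\asymp\hat Y_{i1}$. Over this range of $r$, the sum of $1/r$ is $O(1)$. The sum of $1/(n+1-r)$ is $O(\hat Y_{i1})$, because $1/(n+1-r)\le2(z_r-z_{r-1})$. Therefore
\[
 \sum_T\sum_r\bar P_{rT}\lesssim\sum_i(1+\hat Y_{i1})\lesssim n .
\]
If $\eps$ is small enough, the $\mathcal G$-measurable family $\mathcal T$ of cones with $\sum_r\bar P_{rT}\le(\log n)/4$ thus has at least $q/2$ elements.

For $T\in\mathcal T$, let
\[
 Z_T=\prod_r\frac{\ind(\text{the pseudo-observation with }N_{ip}=r\text{ is not in }T)}{1-P_{rT}},
\]
the product running over the central $r$ at which \eqref{e:step} holds. That condition is $\mathcal F_r$-measurable. Successive conditioning gives $\E(Z_T\mid\mathcal G)=1$. For $T\ne T'$ it gives $\E(Z_TZ_{T'}\mid\mathcal G)\le1$, because the cones are disjoint and
\[
 1-P_{rT}-P_{rT'}\le(1-P_{rT})(1-P_{rT'}).
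\]
Moreover, $0\le Z_T\le\exp(2\sum_r\bar P_{rT})\le n^{1/2}$. By Chebyshev's inequality,
\[
 \Pr\Bigl(\sum_{T\in\mathcal T}Z_T<|\mathcal T|/2\Bigm|\mathcal G\Bigr)\le\frac{4n^{1/2}}{|\mathcal T|}\le\frac{8n^{1/2}}{q}\to0 .
\]
With probability tending to one, at least $q/(4n^{1/2})$ cones thus have $Z_T>0$ and contain no pseudo-observation of central rank. The remaining pseudo-observations number at most $2b\log n$, so they cannot occupy all these cones. An empty cube exists.\qed

\subsection{Proofs of Lemma~\ref{l:gain} and Theorem~\ref{t:gain}}

We work in $L^2(K)$. Put $V=\An-\Apr$ and $d=\|V\|_{2,K}=d_{n,2}(K)$. Then
\[
 \Gamma_n(K)=d^2+2\langle V,\Apr-A\rangle,\qquad\langle V,B-\Apr\rangle\le0\quad\text{for all }B\in\Ac .
\]
The choice $B=A$ gives the lower bound. For the upper bound, take $B=A+2W$ and put $U=\An-A-W$. Since $B-\Apr=2V+(\Apr-A)-2U$, we obtain $\langle V,\Apr-A\rangle\le2d\|U\|_{2,K}-2d^2$. Hence
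\[
 \Gamma_n(K)\le4d\|U\|_{2,K}-3d^2\le\tfrac43\|U\|_{2,K}^2,
\]
which proves the lemma.

The lower bound in Theorem~\ref{t:gain} follows from Theorem~\ref{t:kw}, as $\Gamma_n(K)\ge0$ always. The upper bound holds for $\Gamma_n(K)$ w.o.p.\ by Lemma~\ref{l:constr}(i). Since $\hat Y_{ij}\ge1/(n+1)$, and $a_n<0$ in the Pickands case, we always have $0\le\An\lesssim n$ and so $\Gamma_n(K)\lesssim n^2$. Taking $\nu=7$ makes the contribution of the exceptional event negligible.\qed

\subsection{Proof of Theorem~\ref{t:logistic}}

\emph{1. Upper bounds.} The bound on $d_{n,\infty}(\simplex)$ is immediate from Lemma~\ref{l:constr}(ii). Since $\sigma\le2/(p-1)$ and $\sigma\le\alpha$,
\[
 \min\Bigl\{1,\Bigl(n\prod_jw_j^{1/\alpha}\Bigr)^{-2/(p-1)}\Bigr\}\le\min\Bigl\{1,\ n^{-\sigma}\prod_jw_j^{-1}\Bigr\}.
\]
The part of $\simplex$ where some $w_j<1/n$ has measure $O(1/n)$. The integral of the right-hand side over $\simplex$ is therefore $O(n^{-\sigma}(\log n)^p)$. Thus, w.o.p., $\|\An-A-W_n\|_{2,\simplex}^2$ is at most $n^{-2-\sigma}$ times a power of $\log n$.

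\medskip\noindent
\emph{2. Lower bounds.} Theorem~\ref{t:kw}, applied to any interior set, gives $d_{n,2}(\simplex)^2\gtrsim n^{-2-2/(p-1)}$. It remains to find the contribution of the boundary. Put $v=\{(\log n)^3/n\}^\alpha$. In the logistic model, each of the sets
\[
 E_1=\{y:v/2\le y_1<v,\ \min_{j\ge2}y_j>1\},\qquad E_2=\{y:y_1\le4v\min_{j\ge2}y_j\}
\]
has probability of exact order $v^{1/\alpha}$. For $E_1$, this is read off from $e^{-\ell}$. For $E_2$, the probability equals $x_1\partial_1\ell(x)/\ell(x)$ at $x=(4v,1,\dots,1)$. By Proposition~\ref{p:bern} and \eqref{e:cs}, the number of pseudo-observations in each set is of exact order $(\log n)^3$, w.o.p.

Fix $(x_2,\dots,x_p)\in[1/2,1]^{p-1}$, and let $x_1$ range over $[v,2v]$. Call $i$ \emph{active} if $\hat Y_{i1}/x_1<\min_{j\ge2}\hat Y_{ij}/x_j$. The pseudo-observations in $E_1$ are always active, and those outside $E_2$ never are. Each observation changes status at most once. Hence the active set is constant on an interval $I\subset[v,2v]$ of length $|I|\gtrsim v/(\log n)^3$.

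On $I$, we have $\hat G^\circ=\text{constant}+\omega\,\phi(1/x_1)$. Here $n\omega$ is the number of active observations in the CFG case, and the sum of their values $\hat Y_{i1}$ in the Pickands case. These values are at most $4v\log(n+1)$, and those from $E_1$ are at least $v/2$. The endpoint correction changes the first two derivatives by $O(\lambda)$ only. For both estimators it follows that, on $I$,
\[
 \frac{\partial^2\hat G}{\partial x_1^2}\gtrsim\frac{(\log n)^3}{nv^2},\qquad
 \Bigl|\frac{\partial\hat G}{\partial x_1}\Bigr|\lesssim\frac{(\log n)^4}{nv}.
\]
By \eqref{e:cons} and homogeneity, $\Phi'(\hat G)$ is negative and bounded away from zero, and $\Phi''(\hat G)$ is bounded. Therefore $-\partial^2\hat\ell/\partial x_1^2\gtrsim1/(nv^2)$ on $I$.

For every $B\in\Ac$, the function $\ell_B$ is convex in $x_1$. The central second difference of $\ell_B-\hat\ell$ with step $|I|/3$ is thus at least of order $|I|^2/(nv^2)$ at each point of the middle third of $I$. Integrating over that third gives
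\[
 \frac1{|I|}\int_I|\ell_B-\hat\ell|\,dx_1\gtrsim\frac1{n(\log n)^6}.
\]
By homogeneity, this proves the lower bound on $d_{n,\infty}(\simplex)$. The Cauchy--Schwarz inequality and integration over $(x_2,\dots,x_p)$ give
\[
 d_{n,2}(\simplex)^2\gtrsim\frac v{n^2(\log n)^{15}}\ge\frac{n^{-2-\alpha}}{(\log n)^{15}} .
\]
Together with the interior bound, this proves the statement about $d_{n,2}(\simplex)$.

\medskip\noindent
\emph{3. The gain.} Both bounds on $\E\Gamma_n(\simplex)$ follow from Steps~1 and~2 and Lemma~\ref{l:gain}, exactly as in the proof of Theorem~\ref{t:gain}.\qed

\end{document}
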